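# A Short Complexity Analysis of Parameter-Free Single-Loop Algorithms for Nonconvex-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang and Xu introduced three parameter-free alternating gradient projection algorithms, for nonconvex-strongly concave, nonconvex-concave and nonconvex-linear minimax problems. Their main result is that these algorithms reach an $\varepsilon$-stationary point within $\mathcal O(L^2\kappa^3\varepsilon^{-2})$, $\mathcal O(\log^2(L)L^4\varepsilon^{-4})$ and $\mathcal O(L^3\varepsilon^{-3})$ gradient calls, respectively. We derive all three bounds, with the same stepsizes and arbitrary initial estimates, from one scalar recursion for the distance between the dual gradient and the normal cone. The recursion is a triangle inequality, and convexity of the square turns it into a telescoping sum. The argument also closes two gaps in the original nonconvex-concave analysis.

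## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{P}$$
where $\mathcal X$ and $\mathcal Y$ are nonempty compact convex subsets of Euclidean spaces. The function $f$ is smooth and concave in $y$, but need not be convex in $x$.

When the problem constants are known, the alternating gradient projection (AGP) method of Xu et al. (2023) finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations if $f(x,\cdot)$ is strongly concave, and in $\mathcal O(\varepsilon^{-4})$ iterations if it is concave. Pan et al. (2021) obtain $\mathcal O(\varepsilon^{-3})$ when it is linear.

Methods that dispense with the constants in the strongly concave case include NeAda (Yang et al., 2022), TiAda (Li et al., 2023) and AGDA+ (Zhang et al., 2024). Yang, Zhang and Xu (2024), cited below as [YZX], cover all three cases by adding backtracking to AGP. Better rates have since been obtained for a parameter-free method with nested loops (Ke et al., 2026). Our concern is the proof for the algorithms of [YZX].

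Three existing proof techniques are relevant.

- The first tracks the distance to the inner maximizer (Lin et al., 2020; Boţ and Böhm, 2023). Its simplest form known to us is due to Tapia-Riera et al. (2026). It needs inequalities between the iterate and that maximizer, whereas the backtracking tests only compare consecutive iterates.
- The second uses the merit function $f+\frac\beta2\|\nabla_yf\|^2$ (Ma et al., 2026). It is developed for unconstrained, strongly concave problems with three continuous derivatives.
- The third combines the variational inequalities of successive dual steps and expands them around the second difference of the dual iterates (Lu et al., 2020; Xu et al., 2023). The proof in [YZX], the only one we know for their result, follows this route with six lemmas and three potential functions.

### 1.1 Contributions

We follow a single quantity, the distance from the dual gradient to the normal cone of $\mathcal Y$. It controls both the dual stationarity gap and the increase of $f$ in a dual step. A dual step contracts it by a factor $1-1/m_k$, and a primal step changes it by no more than the change in the gradient. The three algorithms then correspond to three values of $m_k$.

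| Problem | Algorithm | Result in [YZX] | $m_k$ | Gradient calls |
|---|---|---|---|---|
| Strongly concave | PF-AGP-NSC | Theorem 6, Remark 7 | $2\gamma_{k-1}/\mu_{k-1}$ | $\mathcal O(L^2\kappa^3\varepsilon^{-2})$ |
| Concave | PF-AGP-NC | Theorem 11, Remark 12 | $2\gamma_{k-1}/c_{k-1}$ | $\mathcal O(\log^2(L)L^4\varepsilon^{-4})$ |
| Linear | PF-AGP-NL | Theorem 15, Remark 16 | $8/7$ | $\mathcal O(L^3\varepsilon^{-3})$ |

The proof uses no value function, inner maximizer, second difference or regularized stationarity gap. The numerical constants are our own. Remarks 1 and 3 explain why two of the explicit bounds printed in [YZX] need correction.

Several ingredients are borrowed. The distance we follow is the *tangent residual* of Cai et al. (2022). Its contraction under a proximal gradient step, and the fact that it dominates the gradient mapping, are known in convex minimization (Taylor et al., 2018; Chen and Zhang, 2022). We reprove what we need. Balancing dual contraction against primal drift is the strategy of Lin et al. (2020). In the strongly concave case, the quantity that telescopes is essentially the potential of [YZX], and is a constrained relative of the merit function of Ma et al. (2026). What we add is the short derivation and its use for all three algorithms.

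### 1.2 Organization

Section 2 proves the recursion and applies it to the strongly concave and concave settings. Section 3 shows that the linear algorithm is another instance of the same iteration. Section 4 concludes.

**Notation.** $\mathcal P$ denotes Euclidean projection, and $\mathcal N(y)=\{\nu:\langle\nu,z-y\rangle\le0\ \ \forall z\in\mathcal Y\}$ is the normal cone. For $y\in\mathcal Y$, we have $y=\mathcal P_{\mathcal Y}(z)$ if and only if $z-y\in\mathcal N(y)$. Put
$$R=\max_{y\in\mathcal Y}\|y\|,\qquad D=\operatorname{diam}\mathcal Y,\qquad \Delta_k=f(x_k,y_k)-\min f,\qquad \Delta=\max f-\min f,$$
with extrema of $f$ taken over $\mathcal X\times\mathcal Y$. The symbol $\lesssim$ hides absolute constants only. In $\mathcal O(\cdot)$ we also treat $R$, $\Delta$ and the initial estimates as constants, and take $L\ge2$ and $\varepsilon\le1$.

## 2 Parameter-free algorithms for the nonconvex-(strongly) concave setting

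Let $f_k(x,y)=f(x,y)-\frac{c_k}2\|y\|^2$ with $c_k\ge0$. Starting from $(x_1,y_1)\in\mathcal X\times\mathcal Y$, the AGP iteration is
$$x_{k+1}=\mathcal P_{\mathcal X}\Big(x_k-\frac{\nabla_xf(x_k,y_k)}{\beta_k}\Big),\qquad y_{k+1}=\mathcal P_{\mathcal Y}\Big(y_k+\frac{g_k}{\gamma_k}\Big),\qquad g_k=\nabla_yf_k(x_{k+1},y_k).\tag{1}$$
Write
$$u_k=x_{k+1}-x_k,\qquad s_k=y_{k+1}-y_k,\qquad w_k=\nabla_yf_k(x_{k+1},y_{k+1})-g_k.$$
Each algorithm of [YZX] computes its parameters from estimates $l_{11}^k,l_{12}^k,l_{22}^k,\mu_k$ and applies some of the following tests:
$$f(x_{k+1},y_k)-f(x_k,y_k)\le\langle\nabla_xf(x_k,y_k),u_k\rangle+\tfrac12l_{11}^k\|u_k\|^2,\tag{C1}$$
$$\|\nabla_yf(x_{k+1},y_k)-\nabla_yf(x_k,y_k)\|\le l_{12}^k\|u_k\|,\tag{C2}$$
$$\|w_k\|^2\le-(l_{22}^k+c_k)\langle w_k,s_k\rangle,\tag{C3}$$
$$\langle w_k,s_k\rangle\le-\mu_k\|s_k\|^2.\tag{C4}$$
Here (C3) stands for both (C3) and (C5) of [YZX], with a misprinted argument in the former corrected.

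The estimates with index $0$ are arbitrary positive numbers, and iteration $k$ begins with those of iteration $k-1$. If a test fails, the corresponding $l$ is doubled, or $\mu_k$ is halved, and the step is recomputed. We take the parameter formulas to hold at every $k$, as the theorems of [YZX] stipulate, although their pseudocode refreshes them only after a failure.

### 2.1 Nonconvex-strongly concave setting

**Algorithm 1 (PF-AGP-NSC).** Run (1) with tests (C1)–(C4) and
$$c_k=0,\qquad\gamma_k=l_{12}^k+l_{22}^k,\qquad\beta_k=l_{11}^k+l_{12}^k+\frac{32(l_{12}^k)^2(l_{12}^{k-1}+l_{22}^{k-1})}{\mu_k\mu_{k-1}}.$$

#### 2.1.1 Complexity analysis

Everything before Theorem 1 is stated for general $c_k$ and serves all three algorithms.

**Assumption 1.** Each $f(x,\cdot)$ is concave. The maps $\nabla_xf(\cdot,y)$, $\nabla_yf(\cdot,y)$ and $\nabla_yf(x,\cdot)$ are Lipschitz with constants $L_{11}$, $L_{12}$ and $L_{22}$, respectively.

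Let $L$ be the largest of these constants. In the $\mu$-strongly concave case let $\kappa=L/\mu$. We make explicit two conventions that are tacit in [YZX]. First, the constants are chosen so that $l_{ij}^0\le2L_{ij}$ and $\mu_0\ge\mu/2$. Second, if $\mathcal Y$ has empty interior, the hypotheses on $f(x,\cdot)$ are read on an open convex set containing $\mathcal Y$.

Each test passes once its estimate satisfies $l_{ij}^k\ge L_{ij}$ or $\mu_k\le\mu$. For (C3) this is the Baillon–Haddad theorem, extended to the boundary by continuity. It states that a convex function $h$ with $M$-Lipschitz gradient on an open convex set satisfies $\|\nabla h(y)-\nabla h(z)\|^2\le M\langle\nabla h(y)-\nabla h(z),y-z\rangle$ there (Pérez-Aros and Vilches, 2019, Theorem 3.1). Hence
$$l_{ij}^{k-1}\le l_{ij}^k\le2L_{ij},\qquad \mu_{k-1}\ge\mu_k\ge\mu/2.\tag{2}$$
A whole run therefore rejects at most $\sum_{ij}\log_2(2L_{ij}/l_{ij}^0)$ trials, plus $\log_2(2\mu_0/\mu)$ if (C4) is used. Each trial costs a bounded number of gradient calls, so it suffices to count iterations.

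**Definition 1.** The stationarity gap and the iteration count are
$$\nabla G_k=\begin{bmatrix}\beta_k\big(x_k-\mathcal P_{\mathcal X}(x_k-\nabla_xf(x_k,y_k)/\beta_k)\big)\\ \eta_k\big(y_k-\mathcal P_{\mathcal Y}(y_k+\nabla_yf(x_k,y_k)/\eta_k)\big)\end{bmatrix},\qquad T(\varepsilon)=\min\{k:\|\nabla G_k\|\le\varepsilon\}.$$
In [YZX], $\eta_k$ is $\gamma_k$, or the parameter $\rho_k$ of Section 3 in the linear case. Our bounds hold for any $\eta_k>0$.

We work with the scaled residual and step lengths
$$a_k=\frac{\operatorname{dist}(g_k,\mathcal N(y_k))}{\sqrt{\gamma_k}},\qquad b_k=\sqrt{\beta_k}\,\|u_k\|,\qquad p_k=\sqrt{\gamma_k}\,\|s_k\|,$$
and set $t_k=a_k^2+b_k^2/4$ and $\delta_k=f_k(x_k,y_k)-f_k(x_{k+1},y_{k+1})$.

**Lemma 1.** *Under Assumption 1, let step $k\ge2$ of (1) satisfy (C1), (C2), $\beta_k\ge l_{11}^k$ and $\beta_k\gamma_k\ge(l_{12}^k)^2$. Then $p_k\le a_k$, and*
$$\|\nabla G_k\|-c_kR\le\sqrt{\beta_kb_k^2+\gamma_k(a_k+b_k)^2}\le\sqrt{(4\beta_k+5\gamma_k)\,t_k},\tag{3}$$
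$$\tfrac12b_k^2\le\delta_k+a_kp_k,\tag{4}$$
$$\sqrt{\gamma_k}\,a_k\le\|\gamma_{k-1}s_{k-1}+w_{k-1}\|+l_{12}^k\|u_k\|+|c_k-c_{k-1}|R.\tag{5}$$

*Proof.* Let $\nu$ be the point of $\mathcal N(y_k)$ nearest to $g_k$. For every $\eta>0$ we have $y_k=\mathcal P_{\mathcal Y}(y_k+\nu/\eta)$, so nonexpansiveness gives
$$\eta\,\|\mathcal P_{\mathcal Y}(y_k+g/\eta)-y_k\|\le\|g-\nu\|\quad\text{for all }g.$$
Taking $g=g_k$ gives $p_k\le a_k$. Taking $g=\nabla_yf(x_k,y_k)$ and using (C2) bounds the second block of $\nabla G_k$ by $\sqrt{\gamma_k}(a_k+b_k)+c_kR$. The first block has norm $\sqrt{\beta_k}\,b_k$, and $(a_k+b_k)^2\le5t_k$. This proves (3).

The primal projection gives $\langle\nabla_xf(x_k,y_k),u_k\rangle\le-b_k^2$, so by (C1) the primal step lowers $f_k$ by at least $b_k^2/2$. By concavity, the dual step raises $f_k$ by at most $\langle g_k,s_k\rangle\le\langle g_k-\nu,s_k\rangle\le a_kp_k$. This proves (4).

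The previous dual projection gives $g_{k-1}-\gamma_{k-1}s_{k-1}\in\mathcal N(y_k)$. Subtracting this vector from $g_k$ leaves
$$(\gamma_{k-1}s_{k-1}+w_{k-1})+\big(\nabla_yf(x_{k+1},y_k)-\nabla_yf(x_k,y_k)\big)-(c_k-c_{k-1})y_k,$$
and the triangle inequality gives (5). ∎

**Lemma 2.** *In the setting of Lemma 1, suppose that a number $m_k\ge1$ satisfies*
$$\|\gamma_{k-1}s_{k-1}+w_{k-1}\|\le(1-1/m_k)\sqrt{\gamma_k}\,p_{k-1}.\tag{6}$$
*Put $e_k=m_k\big(l_{12}^k\|u_k\|+|c_k-c_{k-1}|R\big)/\sqrt{\gamma_k}$. Then*
$$a_k^2+\tfrac12b_k^2\le\delta_k+2(m_k-1)(p_{k-1}^2-p_k^2)+2e_k^2.\tag{7}$$

*Proof.* By (5) and (6),
$$a_k\le\Big(1-\frac1{m_k}\Big)p_{k-1}+\frac1{m_k}e_k.$$
Convexity of the square gives $m_ka_k^2\le(m_k-1)p_{k-1}^2+e_k^2$. Since $p_k\le a_k$, it follows that $a_k^2\le(m_k-1)(p_{k-1}^2-p_k^2)+e_k^2$. Add twice this inequality to $\frac12b_k^2-a_k^2\le\delta_k$, which follows from (4). ∎

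Two elementary facts will be used with Lemma 2. The first verifies (6). If (C3) holds, $\gamma_k\ge l_{22}^k+c_k$ and $\langle w_k,s_k\rangle\le-\sigma\|s_k\|^2$, then
$$\|\gamma_ks_k+w_k\|^2\le\gamma_k^2\|s_k\|^2+\gamma_k\langle w_k,s_k\rangle\le(\gamma_k-\sigma)p_k^2\le\Big(1-\frac{\sigma}{2\gamma_k}\Big)^2\gamma_kp_k^2.\tag{8}$$
The second is summation by parts. For numbers $m_k\ge1$,
$$\sum_{k=j}^K(m_k-1)(p_{k-1}^2-p_k^2)\le m_jp_{j-1}^2+\sum_{k=j}^{K-1}(m_{k+1}-m_k)p_k^2.\tag{9}$$

**Theorem 1.** *Let Assumption 1 hold and let each $f(x,\cdot)$ be $\mu$-strongly concave. For Algorithm 1, $\beta_{\max}:=\sup_k\beta_k\le4L+2^{11}L\kappa^2$, and*
$$T(\varepsilon)\le2+\frac{(4\beta_{\max}+64L)\big(\Delta_2+(4+128\kappa)LD^2\big)}{\varepsilon^2}.$$

*Proof.* Put $B=4\beta_{\max}+64L$ and $m_k=2\gamma_{k-1}/\mu_{k-1}$ for $k\ge2$. By (2), $\beta_{\max}$ is bounded as stated, $\gamma_k$ and $m_k$ are nondecreasing, $m_k\le16\kappa$, and $p_k^2\le4LD^2$.

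If $m_k\ge1$, then (8) at step $k-1$, with $\sigma=\mu_{k-1}$, gives (6). The choice of $\beta_k$ gives
$$e_k^2\le\frac{4\gamma_{k-1}(l_{12}^k)^2}{\mu_{k-1}\mu_k}\|u_k\|^2\le\frac{b_k^2}8.$$
Hence (3) and (7) yield
$$\|\nabla G_k\|^2/B\le t_k\le\delta_k+2(m_k-1)(p_{k-1}^2-p_k^2).$$

A large initial estimate $\mu_0$ may produce an initial run of indices with $m_k<1$. For these, (8) forces $s_{k-1}=0$, so $w_{k-1}=0$ and (5) gives $a_k\le b_k$. Then (3) and (4) yield $\|\nabla G_k\|^2/B\le b_k^2/4\le\delta_k+p_k^2$, where $p_k=0$ except possibly at the last such index.

Summing over $k$ and using (9), we obtain for every $K\ge2$
$$\frac1B\sum_{k=2}^K\|\nabla G_k\|^2\le\Delta_2+4LD^2+2\cdot16\kappa\cdot4LD^2.$$
If $K<T(\varepsilon)$, the left side exceeds $(K-1)\varepsilon^2/B$. ∎

**Remark 1.** PF-AGP-NSC thus needs $\mathcal O(L^2\kappa^3\varepsilon^{-2})$ gradient calls. Theorem 6 of [YZX] has the same form, with $1/d_1\ge4\beta_{\max}$ and $F_2-\underline F$ as its two factors. As printed, the second factor can be negative: take $f=-y^2/2$, $y_1=0$ and $L_{12}$ small. Ours has the order $L\kappa$ used in their Remark 7.

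### 2.2 Nonconvex-concave setting

**Algorithm 2 (PF-AGP-NC).** Run (1) with tests (C1)–(C3) and
$$c_k=\frac{19l_{22}^k}{k^{1/4}},\qquad\gamma_k=20l_{22}^k,\qquad\beta_k=\frac{l_{12}^k}{20l_{22}^{k-1}}+\frac{2(l_{12}^k)^2\sqrt k}{l_{22}^{k-1}}.$$

#### 2.2.1 Complexity analysis

We first sum (7) when the regularization varies. The same lemma will serve in Section 3.

**Lemma 3.** *Let $c_k=\lambda_kk^{-\alpha}$, where $0<\alpha\le\frac12$ and $\lambda_k>0$ is nondecreasing. Let $2\le j\le K$, and suppose that Lemma 2 applies for $j\le k\le K$ with*
$$6m_k^2(l_{12}^k)^2\le\beta_k\gamma_k,\qquad m_k^2c_k^2\le5\lambda_k\gamma_k,\qquad m_{k+1}-m_k\le\tfrac25.\tag{10}$$
*Then $\sum_{k=j}^Kt_k\lesssim\Delta_j+\lambda_KR^2+m_jp_{j-1}^2$.*

*Proof.* Put $h_k=m_k|c_k-c_{k-1}|R/\sqrt{\gamma_k}$. Then $e_k\le b_k/\sqrt6+h_k$, so $e_k^2\le b_k^2/5+6h_k^2$. Sum (7), use (9) and $p_k\le a_k$, and move $\frac45\sum a_k^2+\frac25\sum b_k^2$ to the left. This gives
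$$\frac15\sum_{k=j}^Kt_k\le\sum_{k=j}^K\delta_k+12\sum_{k=j}^Kh_k^2+2m_jp_{j-1}^2.$$
Since $c_{k-1}-c_k\le\lambda_K\big((k-1)^{-\alpha}-k^{-\alpha}\big)$, the first sum on the right satisfies
$$\sum_{k=j}^K\delta_k\le\Delta_j+\frac{c_K}2R^2+\frac12\sum_{k=j+1}^K(c_{k-1}-c_k)\|y_k\|^2\le\Delta_j+\frac{\lambda_K}2R^2.$$
Since $\lambda_{k-1}/\lambda_k\le c_{k-1}/c_k\le1+1/k$, we also have
$$h_k^2\le5\lambda_kR^2(1-c_{k-1}/c_k)^2\le5R^2\big(\lambda_k-\lambda_{k-1}+\lambda_k/k^2\big).$$
So $\sum h_k^2\le10\lambda_KR^2$. ∎

**Theorem 2.** *Under Assumption 1, Algorithm 2 satisfies the following bounds.*

*(a) Suppose that $\beta_k\ge l_{11}^k$ for $2\le k\le T(\varepsilon)$, and let $A$ be the supremum of $(\beta_k+\gamma_k)/\sqrt k$ over these $k$. Then*
$$T(\varepsilon)\lesssim1+\frac{A^2(\Delta_2+L_{22}R^2)^2+L_{22}^4R^4}{\varepsilon^4}.$$

*(b) Without that supposition, and with $N=1+\log_2(2L_{22}/l_{22}^0)$,*
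$$T(\varepsilon)\lesssim\Big(\frac L{l_{12}^0}\Big)^4+N+\frac{N^2(L^2+L)^2(\Delta/l_{22}^0+R^2)^2}{\varepsilon^4}.$$

*Proof.* Take $\lambda_k=19l_{22}^k$ and $m_k=2\gamma_{k-1}/c_{k-1}=\frac{40}{19}(k-1)^{1/4}$. Each $f_k(x,\cdot)$ is $c_k$-strongly concave, and $\gamma_k\ge l_{22}^k+c_k$ is nondecreasing, so (8) gives (6). The conditions (10) follow from
$$m_k^2\le5\sqrt k,\qquad\beta_k\gamma_k\ge40(l_{12}^k)^2\sqrt k,\qquad\lambda_k\le\gamma_k,\qquad\tfrac{40}{19}(2^{1/4}-1)<\tfrac25.$$
Hence, whenever $j\ge2$ and $\beta_k\ge l_{11}^k$ for $j\le k\le K$, Lemma 3 gives
$$\sum_{k=j}^Kt_k\lesssim\Delta_j+l_{22}^KR^2+j^{1/4}p_{j-1}^2,\qquad\text{where }p_{j-1}^2\le80\,l_{22}^KR^2.\tag{11}$$

(a) Let $2\le K<T(\varepsilon)$. By (11) with $j=2$, some $k\in(K/2,K]$ has $t_k\lesssim(\Delta_2+L_{22}R^2)/K$. For this $k$, (3) gives
$$\varepsilon^2<\|\nabla G_k\|^2\lesssim\frac{L_{22}^2R^2+A(\Delta_2+L_{22}R^2)}{\sqrt K}.$$
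Solving for $K$ proves (a).

(b) Put $j=1+\lceil4(L/l_{12}^0)^4\rceil$. For $k\ge j$ we have $\beta_k\ge(l_{12}^0)^2\sqrt k/L\ge2L\ge l_{11}^k$. By (11) on $[j,2j]$, some $i$ in that range has $p_i^2\le t_i\lesssim j^{-3/4}(\Delta+l_{22}^{2j}R^2)$. Applying (11) again, now starting from $i+1$, gives
$$\sum_{k=2j+1}^{K'}t_k\lesssim\Delta+l_{22}^{K'}R^2\qquad\text{for all }K'>2j.\tag{12}$$

Let $4(j+N)\le K<T(\varepsilon)$. The monotone sequence $l_{22}^k$ takes at most $N$ values. So for one value $l$, the interval $(K/2,K]$ contains at least $K/(2N)-1\ge K/(4N)$ indices with $l_{22}^{k-1}=l_{22}^k=l$. Take $K'$ in (12) to be the last of them. Then one of them has
$$t_k\lesssim N(\Delta+lR^2)/K.$$
At this index, (2) gives $\beta_k+\gamma_k\lesssim(L^2+L)\sqrt K/l$ and $c_k\lesssim LK^{-1/4}$. By (3),
$$\varepsilon^2\lesssim\frac{N(L^2+L)(\Delta/l+R^2)}{\sqrt K}.$$
Since $l\ge l_{22}^0$, this proves (b). ∎

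**Remark 2.** By (b), PF-AGP-NC needs $\mathcal O(\log^2(L)L^4\varepsilon^{-4})$ gradient calls. Part (a) gives the explicit bound of Theorem 11 in [YZX] up to a constant factor, since in their notation $A\lesssim(1+1/l_{12}^0)\hat\alpha d_3$ and $\Delta_2+L_{22}R^2\lesssim d_2$.

**Remark 3.** Part (b) also closes two gaps. First, [YZX] pass from their explicit bound to its order by asserting that $\max_k(l_{12}^k)^2/l_{22}^{k-1}=\mathcal O(L\log L)$. This can fail when $l_{22}^k$ never grows.

Second, their proof asserts $\beta_k>l_{11}^k$, which the formula for $\beta_k$ does not ensure. Without such a hypothesis, (a) is false. Take $f=Lx^2/2$, $\mathcal X=[-1,L^{-1/2}]$, $\mathcal Y=\{0\}$, $x_1=-1$ and $l_{12}^0=l_{22}^0=1$. While $\beta_k\le\sqrt L/2$, the iterates jump between the endpoints and $\|\nabla G_k\|>1$. Thus $T(1)\to\infty$ as $L\to\infty$, although $\Delta_2=\frac12$, $R=0$ and $A\le23$.

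## 3 A parameter-free algorithm for nonconvex-linear minimax problems

Now let each $f(x,\cdot)$ be affine.

**Algorithm 3 (PF-AGP-NL).** Use the primal step of (1), the tests (C1) and (C2), and the dual step
$$y_{k+1}=\arg\max_{y\in\mathcal Y}\Big\{f_k(x_{k+1},y)-\frac{d_k}2\|y-y_k\|^2\Big\},$$
where
$$\rho_k=2\max\{l_{11}^k,l_{12}^k\},\qquad c_k=\rho_kk^{-1/3},\qquad d_k=c_k/8,\qquad\beta_k=2\rho_kk^{1/3}+\rho_k.$$
The value $d_k=c_k/8$ comes from the theorem in [YZX]. Their pseudocode has $c_k/16$, and the proof below covers either choice.

### 3.1 Complexity analysis

**Theorem 3.** *Under Assumption 1, with each $f(x,\cdot)$ affine, Algorithm 3 satisfies*
$$T(\varepsilon)\lesssim1+\frac{\big(L(\Delta_2+LR^2)\big)^{3/2}}{\varepsilon^3}.$$

*Proof.* Completing the square shows that the dual step is that of (1) with $\gamma_k=c_k+d_k$. Here $w_k=-c_ks_k$, $d_k\le\gamma_k/9$ and $\gamma_{k-1}\le2^{1/3}\gamma_k$. Since $2^{1/6}<9/8$,
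$$\|\gamma_{k-1}s_{k-1}+w_{k-1}\|=d_{k-1}\|s_{k-1}\|\le\tfrac18\sqrt{\gamma_k}\,p_{k-1}.$$
This is (6) with $m_k=8/7$. We have $\beta_k\ge l_{11}^k$, and (10) holds with $\lambda_k=\rho_k$ because
$$\beta_k\gamma_k\ge2\rho_k^2\ge8(l_{12}^k)^2,\qquad c_k^2\le\rho_k\gamma_k.$$
As $\rho_k\le4L$ and $p_1^2\lesssim LR^2$, Lemma 3 gives $\sum_{k\ge2}t_k\lesssim\Delta_2+LR^2$.

Let $2\le K<T(\varepsilon)$. Some $k\in(K/2,K]$ has $t_k\lesssim(\Delta_2+LR^2)/K$. At this index $\beta_k+\gamma_k\lesssim LK^{1/3}$ and $c_k\lesssim LK^{-1/3}$. So (3) gives $\varepsilon^2\lesssim L(\Delta_2+LR^2)K^{-2/3}$, and solving for $K$ finishes the proof. ∎

**Remark 4.** PF-AGP-NL therefore needs $\mathcal O(L^3\varepsilon^{-3})$ gradient calls.

## 4 Conclusions

The three complexity bounds of [YZX] all follow from the inequality $a_k\le(1-1/m_k)p_{k-1}+e_k/m_k$ for the dual tangent residual. It involves only consecutive iterates, so the backtracking tests certify it even when the estimates are not valid global constants. For each algorithm, what remains is to identify $m_k$, check the stepsizes against it, and sum.
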